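# THE LARGEST AND THE SMALLEST SHADOW OF A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

The diameter and the breadth of a convex body in $\mathbb R^m$ are the lengths of its longest and its shortest projection on a line. John deduced from the ellipsoid of least volume that an affine transformation can always make their ratio at most $\sqrt m$.¹⁾ Here we ask the same question for the orthogonal projections, or *shadows*, on $k$-dimensional subspaces. Let $r_k(K)$ be the ratio of the largest to the smallest volume of such a shadow of $K$, and put

$$\rho(m,k)=\sup_K\ \inf_T\ r_k(TK),$$

where $K$ runs over the convex bodies in $\mathbb R^m$ and $T$ over the invertible linear maps. We shall prove that

$$\rho(m,k)^{1/k}\asymp\min\Big(\sqrt m,\ \frac mk\Big)\qquad\text{for }1\le k\le \frac m2,\tag{1}$$

$$\rho(m,m-l)^{1/l}\asymp\sqrt{\frac ml}\qquad\text{for }1\le l\le \frac m2,\tag{2}$$

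where $\asymp$ means equality up to absolute constant factors. Thus John's factor $\sqrt m$ is needed, up to a constant, once for every dimension of the shadow until $k$ reaches $\sqrt m$. Dimension and codimension obey different laws, although $\rho(m,1)=\rho(m,m-1)$. A product of simplices attains the order (1), and the cube attains the order (2).

The main work is the upper bound in (2), which will be obtained in a stronger form. For each $l$, every convex body has an affine image of volume 1 all of whose shadows of codimension $l$ lie, up to a factor $C^l$, in the range of those of the unit cube.

The case $l=1$ of (2) follows from John's theorem applied to the projection body.²⁾ For dimensions and codimensions proportional to $m$, the upper bounds follow from Milman's ellipsoid. Estimates of that kind lose a factor $C^m$ in the volume, which (2) does not allow when $l$ is small.³⁾ The upper bound in (1) is a short deduction from known theorems, among them the slicing theorem. I have not found the general question, the lower bound in (1), or the upper bound in (2) for intermediate $l$ in the literature.

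Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. The volume of a set in its own dimension is written $|\cdot|$, and $G$ is a standard Gaussian vector in the space under consideration. We use freely Prékopa's theorem that marginals and convolutions of log-concave functions are log-concave. It implies that the integral of an even log-concave function over a translate of a subspace is at most its integral over the subspace itself.

---

1) F. John: "Extremum problems with inequalities as subsidiary conditions," Courant Anniversary Volume (1948), pp. 187–204, section 4.

2) This device is used by K. Ball: "Shadows of convex bodies," Trans. Amer. Math. Soc. 327 (1991), to find an image of volume 1 whose hyperplane shadows all have volume at least 1. For hyperplane shadows in the position of least surface area see A. Giannopoulos and M. Papadimitrakis: "Isotropic surface area measures," Mathematika 46 (1999).

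3) See G. Pisier: *The Volume of Convex Bodies and Banach Space Geometry* (1989), chapter 7. The *mean* volume of the shadows is studied by G. Paouris, P. Pivovarov and P. Valettas: "On a quantitative reversal of Alexandrov's inequality," arXiv:1702.05762, and by G. Paouris and R. Pathak: "Optimal mean width and metric entropy estimates for convex bodies," arXiv:2607.29522.

## 1. An inequality for log-concave Fourier transforms.

Let $\nu$ be a probability measure on $\mathbb R^d$, with Fourier transform $f(y)=\int e^{i\langle\xi,y\rangle}d\nu(\xi)$. The extremum problem of the next section leads to measures for which

$$\int e^{-\langle M\xi,\xi\rangle/2}\,d\nu(\xi)\le\det(I+M)^{-\tau/2}\tag{3}$$

for all symmetric matrices $M$ such that $I+M$ is positive definite. Both positive and negative $M$ will be used. The restriction of $f$ to a subspace $V$ is the Fourier transform of the projection of $\nu$ on $V$, and this projection satisfies (3) in $V$ with the same $\tau$.

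**Theorem I.**

*There are absolute constants $\tau_0>0$ and $C$ with the following property. If $\nu$ satisfies (3) with $0<\tau\le\tau_0$, and $f$ is positive and log-concave, then*

$$\int_{\mathbb R^d}f(y)^{1/\tau}\,dy\le C^d .$$

Proof:

Write $f=e^{-\tau U}$. Then $U$ is finite, even and convex, and $U\ge U(0)=0$. Remove the ray $[1,\infty)$ from the strip $|\operatorname{Im}z|<1/3$, and let $\omega\in(0,1)$ be the harmonic measure of the ray in the resulting domain, seen from $z=0$. We fix

$$\theta=\tau_0=\omega/100,\qquad\delta=\theta^2 .$$

Our first aim is the estimate

$$\mathbf P\big(U(G)\le\delta d\big)<e^{-\delta d}.\tag{4}$$

Suppose that (4) is false. Let $L=\{U\le\delta d\}$, let $\Pi(x)$ be the point of $L$ nearest to $x$, and put $Y(x)=x-\Pi(x)$. The map $Y$ is the gradient of the convex function $\frac12\operatorname{dist}(x,L)^2$. It is odd and 1-Lipschitz, and $|Y(x)|\le|x|$. Almost everywhere its derivative $Y'$ is symmetric, with $0\le Y'\le I$.

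Inside expectations, $Y$ and $Y'$ are evaluated at $G$. We shall obtain incompatible bounds for the characteristic function

$$\varphi(z)=\mathbf E\int e^{iz\langle\xi,Y\rangle}\,d\nu(\xi).$$

*On the ray.* Since $G/2$ is the midpoint of $\Pi(G)$ and $Y$,

$$f(G/2)\ge f(\Pi(G))^{1/2}f(Y)^{1/2}\ge e^{-\delta\tau d/2}f(Y).$$

By (3) with $M=I/4$ we have $\mathbf Ef(G/2)\le(5/4)^{-\tau d/2}$. Moreover $\varphi(s)=\mathbf Ef(sY)$ for real $s$, and $f$ does not increase along rays from the origin. Hence

$$0<\varphi(s)\le e^{\delta\tau d/2}(5/4)^{-\tau d/2}\le e^{-\tau d/10}\qquad\text{for }s\ge1.\tag{5}$$

*In the strip.* We use two Gaussian inequalities:⁴⁾

$$\mathbf Ee^{h(G)}\le\mathbf Ee^{\pi^2|\nabla h(G)|^2/8}\qquad\text{for Lipschitz }h\text{ with }\mathbf Eh(G)=0,\tag{6a}$$

$$\mathbf Ee^{\operatorname{dist}(G,L)^2/4}\le1/\mathbf P(G\in L).\tag{6b}$$

For real $b$ with $|b|\le1/3$, apply (6a) to the odd function $h=b\langle\xi,Y\rangle$. As $|Y'\xi|^2\le\langle Y'\xi,\xi\rangle$, this gives

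$$\mathbf Ee^{b\langle\xi,Y\rangle}\le\mathbf Ee^{\langle Y'\xi,\xi\rangle/4}.$$

Integrate with respect to $\nu$ and use (3) with $M=-Y'/2$. Since $(1-t/2)^{-1}\le1+t$ on $[0,1]$, we get

$$\mathbf E\int e^{b\langle\xi,Y\rangle}d\nu(\xi)\le\mathbf EJ^{\tau/2},\qquad\text{where }J=\det(I+Y').\tag{7}$$

Now $J$ is the Jacobian of the injective Lipschitz map $x\mapsto x+Y(x)$. A change of variables in the Gaussian integral therefore gives

$$\mathbf E\,Je^{-W}\le1,\qquad W=\langle G,Y\rangle+\tfrac12|Y|^2\le\tfrac32|G||Y|.$$

By Hölder's inequality,

$$\mathbf EJ^\theta\le\big(\mathbf Ee^{\theta W/(1-\theta)}\big)^{1-\theta}\le\mathbf Ee^{2\theta|G||Y|}.$$

We have $2\theta|G||Y|\le|Y|^2/8+8\delta|G|^2$. Schwarz's inequality, (6b) and the failure of (4) then yield

$$\mathbf EJ^\theta\le\big(\mathbf Ee^{|Y|^2/4}\big)^{1/2}\big(\mathbf Ee^{16\delta|G|^2}\big)^{1/2}\le e^{\delta d/2}(1-32\delta)^{-d/4}\le e^{17\delta d}.$$

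As $\tau/2\le\theta$, the right side of (7) is at most $(\mathbf EJ^\theta)^{\tau/(2\theta)}\le e^{9\theta\tau d}$. Thus $\varphi$ is holomorphic in the strip and continuous on its closure, and

$$|\varphi(z)|\le e^{9\theta\tau d}\qquad\text{for }|\operatorname{Im}z|\le1/3.\tag{8}$$

The two-constants theorem for bounded holomorphic functions, applied with (5) and (8), gives

$$0=\log\varphi(0)\le\Big(-\frac\omega{10}+9\theta\Big)\tau d<0 .$$

This contradiction proves (4). By the remark preceding the theorem, (4) also holds in every nonzero subspace, with the dimension of that subspace in place of $d$.

We next pass from (4) to the volume of $R=\{U\le d\}$. This set is bounded, for otherwise $U$ would vanish on a line, contrary to (4) on that line. So $R$ is a symmetric convex body. By a theorem of Pisier,⁵⁾ there are an absolute constant $C_0\ge1$ and a centered ellipsoid $\mathcal E$ such that, for every $t\ge1$, the body $R$ is covered by at most $e^{C_0d/t}$ translates of $t\mathcal E$, and $\mathcal E$ by at most $e^{C_0d/t}$ translates of $tR$.

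Let $a_1\ge\dots\ge a_d$ be the semi-axes of $\mathcal E$, let $V_j$ be the span of the first $j$ axes, and let $G_j$ be a standard Gaussian vector in $V_j$. Put

$$s_j=2\sqrt{j/\delta},\qquad t_j=\frac{2C_0d}{\delta j},\qquad\lambda_j=\frac{s_jt_j}{a_j}.$$

The ball of radius $s_j$ in $V_j$ contains $G_j$ with probability at least $1-\delta/4\ge e^{-\delta j/2}$. This ball lies in $(s_j/a_j)\mathcal E$, so it is covered by at most $e^{\delta j/2}$ translates of $\lambda_jR$. The function $x\mapsto\mathbf P(G_j\in x+\lambda_jR)$ is even and log-concave, and so is largest at $0$. It follows that

$$\mathbf P(G_j\in\lambda_jR)\ge e^{-\delta j}.$$

If $\lambda_j\le\delta j/d$, convexity would give $U\le\delta j$ on $\lambda_jR$, contrary to (4) in $V_j$. Hence

$$a_j<\frac{s_jt_jd}{\delta j}\le C\sqrt d\,\Big(\frac dj\Big)^2 .$$

Since $d^d/d!\le e^d$, and the ball of radius $\sqrt d$ has volume at most $C^d$, we obtain $|R|\le e^{C_0d}|\mathcal E|\le C^d$. Finally, $\{U\le t\}\subset\max(1,t/d)R$, so that

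$$\int e^{-U}=\int_0^\infty e^{-t}\,|\{U\le t\}|\,dt\le\Big(1+\frac{d!}{d^d}\Big)|R|\le C^d .$$

Theorem I is proved.

---

4) Inequality (6a) is due to Maurey and Pisier; see G. Pisier: "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Math. 1206 (1986), chapter 2. For (6b) see B. Maurey: "Some deviation inequalities," Geom. Funct. Anal. 1 (1991).

5) G. Pisier: "A new approach to several results of V. Milman," J. Reine Angew. Math. 393 (1989); also chapter 7 of the book in note 3.

## 2. An extremum problem for the covariogram. Necessary conditions for a minimum.

Let $K$ be a convex body in $\mathbb R^m$. Its normalized covariogram

$$g(y)=\frac{|K\cap(K+y)|}{|K|}$$

is even and log-concave, with $0\le g\le g(0)=1$ and $\int g=|K|$. It is the Fourier transform of a probability measure $\mu$, whose density is proportional to $|\widehat{1_K}|^2$.

For a positive definite matrix $Q$, we write $d_Qy$ for the volume element which the scalar product $\langle Qx,y\rangle$ induces on a subspace.

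**Theorem II.**

*For every convex body $K$ in $\mathbb R^m$ and every $0<\tau\le\tau_0$ there is a positive definite $Q$ such that, for every $d$ and every $d$-dimensional subspace $V$,*

$$e^{-C\tau m}\,\tau^{d/2}\le\int_Vg\,d_Qy\le e^{C\tau m}\,C^d .\tag{9}$$

Proof:

For positive definite $B$ put

$$\Psi(B)=-\log\mathbf Eg(B^{1/2}G)=-\log\int e^{-\langle B\xi,\xi\rangle/2}d\mu(\xi)\ \ge0 .$$

We minimize the function⁶⁾

$$\Psi(B)-\frac\tau2\log\det B .\tag{10}$$

Let $D$ be the diameter of $K$, and let $b_i$ be the eigenvalues of $B$. Since $g$ vanishes for $|y|>D$, we have $e^{-\Psi(B)}\le\prod_i\min(1,D/\sqrt{b_i})$. As $0<\tau<1$, the function (10) therefore tends to infinity when an eigenvalue tends to $0$ or to $\infty$. So the minimum is attained. Choose a minimizer $B_\tau$, and write $\Psi_\tau=\Psi(B_\tau)$.

Replacing $K$ by $TK$ carries a minimizer $B$ into $TBT^*$. We may thus assume for the moment that $B_\tau=I$. Put

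$$d\nu(\xi)=e^{\Psi_\tau}e^{-|\xi|^2/2}\,d\mu(\xi).$$

This is a probability measure. Comparison of the values of (10) at $I$ and at $I+M$ gives exactly (3). The Fourier transform of $\nu$ is

$$f(y)=e^{\Psi_\tau}\,\mathbf Eg(y+G),$$

which is positive and log-concave. Equality holds in (3) at $M=0$, and differentiation there gives

$$\int\langle M\xi,\xi\rangle\,d\nu(\xi)=\tau\operatorname{tr}M .\tag{11}$$

This relation takes the place of John's decomposition of the identity. It supplies the lower bound in (9), while the upper bound uses the full condition (3).

Let $P_V$ be the orthogonal projection on $V$. By Jensen's inequality and (11),

$$\int_Vf\ge\int_Vf(y)e^{-\tau|y|^2/2}dy=\Big(\frac{2\pi}\tau\Big)^{d/2}\int e^{-|P_V\xi|^2/(2\tau)}d\nu\ge\Big(\frac{2\pi}{e\tau}\Big)^{d/2}.$$

On the other hand, $\int_Vf=e^{\Psi_\tau}\mathbf E\int_{V+G}g\le e^{\Psi_\tau}\int_Vg$. Hence

$$\int_Vg\ge e^{-\Psi_\tau}\tau^{-d/2}.\tag{12}$$

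For the opposite direction, log-concavity and $g\le1$ give $g(y+G)\ge g(2y)g(2G)$. Jensen's inequality gives

$$\mathbf Eg(2G)=\int e^{-2|\xi|^2}d\mu\ge e^{-4\Psi_\tau}.$$

Therefore $g(2y)\le e^{3\Psi_\tau}f(y)$. For $q\ge\tau$, log-concavity also gives $f(y)^{1/q}\le f(\tau y/q)^{1/\tau}$. Theorem I, applied in $V$, now shows that

$$\int_Vg^{1/q}\le e^{3\Psi_\tau/q}\Big(\frac{Cq}\tau\Big)^d\qquad\text{for }q\ge\tau.\tag{13}$$

In the original coordinates, (12) and (13) hold with the volume element belonging to $B_\tau^{-1}$. Take $q=1$ and $Q=\tau^2B_\tau^{-1}$. Then (9) follows as soon as we know that

$$\Psi_\tau\le C\tau m .\tag{14}$$

We prove (14) by comparing the minimizers for $\tau$ and $\tau/2$, in the original coordinates. For $0<q\le1$, Jensen's inequality and the bound $(\det B)^{-1/2}$ for the density of $B^{1/2}G$ give

$$\tfrac12\log\det B\le\frac{\Psi(B)}q+\log\int_{\mathbb R^m}g^{1/q}.\tag{15}$$

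Take $B=B_\tau$ and $q=16\tau\le1$, and estimate the last integral by (13) with $\tau/2$ in place of $\tau$. Together with the minimum property of $B_\tau$, this yields

$$\Psi_\tau-\Psi_{\tau/2}\le\frac\tau2\log\frac{\det B_\tau}{\det B_{\tau/2}}\le\frac{\Psi_\tau+3\Psi_{\tau/2}}{16}+C\tau m .$$

Thus $\Psi_\tau\le\frac{19}{15}\Psi_{\tau/2}+C\tau m$, and after $n$ steps

$$\Psi_\tau\le\Big(\frac{19}{15}\Big)^n\Psi_{\tau/2^n}+C\tau m\sum_{j\ge0}\Big(\frac{19}{30}\Big)^j.\tag{16}$$

It remains to dispose of the first term on the right, and for this purpose constants may depend on $K$. Since $g(y)\ge1-O(|y|)$, we have $\Psi(t^2I)=O(t)$ as $t\to0$. Compare $B_t$ with $t^2I$ in (10), and use (15) with $q=1$. This gives

$$(1-t)\Psi_t\le O(t)+tm\log(1/t)+t\log|K| .$$

So the first term on the right of (16) is $O\big(n(19/30)^n\big)$ and tends to zero. This proves (14), and with it Theorem II.

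---

6) The choice of a Gaussian measure as the unknown is suggested by S. G. Bobkov: "On Milman's ellipsoids and M-position of convex bodies," Contemp. Math. 545 (2011), where the Gaussian measure of the body itself is maximized.

## 3. Application to shadows of codimension $l$.

Let $F$ be a subspace of dimension $l$, where $1\le l\le m-1$, and let $H=F^\perp$. The shadow on $H$ is tied to the covariogram by

$$1\le\frac{|P_HK|}{|K|}\int_Fg\le4^l .\tag{17}$$

To see this, put $u(x)=|K\cap(x+F)|$ for $x\in P_HK$. Then $\int u=|K|$ and $\int u^2=|K|\int_Fg$. The middle member of (17) is thus the mean of $u^2$ over $P_HK$, divided by the square of the mean of $u$. In particular it is at least 1.

Berwald's inequality⁷⁾ states that, for a nonnegative concave function $\phi$ on an $n$-dimensional convex body, $\big[\binom{n+p}{n}\operatorname{mean}(\phi^p)\big]^{1/p}$ does not increase with $p>0$. The function $\phi=u^{1/l}$ is concave by the Brunn–Minkowski theorem. Taking $n=m-l$ and $p=l,\,2l$, we bound the quotient by

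$$\binom{n+l}{l}^2\Big/\binom{n+2l}{2l}\le\binom{2l}l\le4^l .$$

Now apply Theorem II with $\tau=\tau_0l/m$, and call the resulting matrix $Q_1$. We obtain

$$\int_Fg\,d_{Q_1}y\ge\Big(\frac{cl}m\Big)^{l/2}\qquad\text{if }\dim F=l,\tag{18a}$$

$$\int_Vg\,d_{Q_1}y\le C^{\,l+\dim V}\qquad\text{for every subspace }V.\tag{18b}$$

After the transformation which makes $Q_1$ the standard scalar product, (17) and (18a,b) give $r_{m-l}\le(Cm/l)^{l/2}$. This is the upper bound in (2).

A change in $Q_1$ will also fix the size of the shadows relative to the volume. We need two facts on log-concave functions in $\mathbb R^d$. The first is

$$\sqrt{w(x_0)}\int\sqrt w\le2^d\int w,\tag{19}$$

which follows by integrating $\sqrt{w(x_0)w(x)}\le w\big(\frac{x_0+x}2\big)$. The second is that a log-concave probability density $p$ with covariance matrix $I$ satisfies

$$(2\pi e)^{-d/2}\le\sup p\le C^d .\tag{20}$$

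The left inequality holds because the Gaussian has the largest entropy for a given covariance. The right one is the slicing theorem of Klartag and Lehec.⁸⁾

Choose coordinates in which the uniform distribution on $K$ has covariance $I$, and put

$$Q=Q_1+I .$$

Then (18a) remains true for $Q$, since $Q\ge Q_1$. We claim that (18b) remains true as well.

Let $\dim V=d$. Diagonalize the restriction of the form $Q_1$ to $V$, and split $V$ orthogonally as $V_1\oplus V_2$, the eigenvalues being at least 1 on $V_1$ and less than 1 on $V_2$. Then

$$\det(Q|_V)\le2^d\det(Q_1|_{V_1}).$$

The claim therefore follows from (18b) for $V_1$, once we show that

$$\int_Vg\le C^d\int_{V_1}g .\tag{21}$$

(An integral over the zero subspace means the value at $0$.)

Let $p$ be the density of the projection on $V_2$ of the uniform distribution on $K$. For $y_1\in V_1$ and $y_2\in V_2$,

$$g(y_1+y_2)\le\int_{V_2}\min\big(p(x),p(x-y_2)\big)dx\le h(y_2),\qquad h(y_2)=\int_{V_2}\sqrt{p(x)p(x-y_2)}\,dx .$$

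The function $h$ is log-concave, and $h(0)=1$. By (19) and the left half of (20), $\int h=\big(\int\sqrt p\big)^2\le C^d$. Hence, using (19) twice more,

$$\int_Vg\le\int_{V_2}\sqrt{h(y_2)}\Big(\int_{V_1+y_2}\sqrt g\Big)dy_2\le\int_{V_2}\sqrt h\ \int_{V_1}\sqrt g\le C^d\int_{V_1}g .$$

This proves (21) and the claim.

With $V=\mathbb R^m$, the claim says that the volume of $K$ for the scalar product $Q$ is at most $C^m$. This volume is also at least $c^m$, by $Q\ge I$ and the right half of (20). Make $Q$ the standard scalar product. Then $|K|^{1/m}\asymp1$, and (17) gives

$$c^l\le\frac{|P_HK|}{|K|}\le\Big(\frac{Cm}l\Big)^{l/2}.$$

A dilation to volume 1 multiplies the middle member by $|K|^{l/m}$, which lies between $c^l$ and $C^l$. We have arrived at the following statement.

**Theorem III.**

*Let $K$ be a convex body in $\mathbb R^m$, and let $1\le l\le m-1$. There is an affine image $K'$ of $K$, which has volume 1 and may depend on $l$, such that*

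$$c^l\le|P_HK'|\le\Big(\frac{Cm}l\Big)^{l/2}$$

*for every subspace $H$ of codimension $l$.*

For the unit cube these shadows have volumes between $1$ and $\binom ml^{1/2}\le(em/l)^{l/2}$, by the Cauchy–Binet formula.⁹⁾ We shall see in (24) that no affine image of the cube narrows this range by more than a factor $C^l$.

---

7) L. Berwald: "Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen," Acta Math. 79 (1947). For its use with the covariogram and hyperplane shadows, compare R. J. Gardner and G. Zhang: "Affine inequalities and radial mean bodies," Amer. J. Math. 120 (1998).

8) B. Klartag and J. Lehec: "Affirmative resolution of Bourgain's slicing problem using Guan's bound," arXiv:2412.15044, Theorem 1.2 and the discussion of log-concave measures following it.

9) See G. D. Chakerian and P. Filliman: "The measures of the projections of a cube," Studia Sci. Math. Hungar. 21 (1986).

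## 4. Shadows of dimension $k$. The cube and products of simplices.

Let $1\le k\le m/2$. Two classical positions give the two upper bounds in (1).¹⁰⁾

By John's theorem we may assume that $\frac12(K-K)$ lies between the centered balls of radii $1$ and $\sqrt m$. Every $k$-dimensional shadow $L$ of $K$ satisfies

$$|L|\le\big|\tfrac12(L-L)\big|\le2^{-k}\binom{2k}k|L|,$$

by the inequalities of Brunn–Minkowski and Rogers–Shephard. Hence $r_k(K)\le(2\sqrt m)^k$.

Alternatively, let the uniform distribution on $K$ have covariance $I$, and let $p$ be the density of its projection on a $k$-dimensional subspace $H$. Then

$$1\le|P_HK|\,\sup p\le\binom mk .$$

The left side follows from $\int p=1$, and the right side is the section-projection inequality of Rogers and Shephard. With (20) we get $r_k(K)\le(Cm/k)^k$.

The lower bounds have to hold in every affine position. For linearly independent vectors $x_1,\dots,x_q$, let $v(x_1,\dots,x_q)$ be the volume of the set

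$$\{(\langle x_1,y\rangle,\dots,\langle x_q,y\rangle):y\in K\}\subset\mathbb R^q .$$

Given $T$, put $S=(T^{-1})^*$, and let $H$ be the span of the $Sx_j$. Since $\langle x,y\rangle=\langle Sx,Ty\rangle$,

$$v(x_1,\dots,x_q)=|Sx_1\wedge\dots\wedge Sx_q|\cdot|P_HTK| .\tag{22}$$

Multiply $T$ by a scalar so that the smallest $k$-dimensional shadow of $TK$ has volume 1, and write $r=r_k(TK)$. Then

$$|Sx_1\wedge\dots\wedge Sx_k|\le v(x_1,\dots,x_k)\le r\,|Sx_1\wedge\dots\wedge Sx_k| .\tag{23}$$

In both of the following examples $n=\lfloor m/k\rfloor$.

*The cube.* Let $K=[0,1]^m$. Choose disjoint sets $I_1,\dots,I_k$ of $n$ indices each, and put $x_j=\sum_{i\in I_j}\pm e_i$. Whatever the signs, $v(x_1,\dots,x_k)=n^k$. The mean of $|Sx_1\wedge\dots\wedge Sx_k|^2$ over all signs is

$$\sum_{i_1\in I_1,\dots,i_k\in I_k}|Se_{i_1}\wedge\dots\wedge Se_{i_k}|^2\le n^k,$$

by the left half of (23). The right half then gives $r\ge n^{k/2}$.

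The same bound holds in codimension $k$. Indeed, the volume of a zonotope is the sum of the absolute values of the maximal minors formed from its generators. Jacobi's identity between complementary minors of $T$ and $S$ therefore gives $|P_{F^\perp}TK|=|\det T|\,|P_FSK|$ for every subspace $F$. Consequently

$$r_{m-k}\big(T[0,1]^m\big)=r_k\big(S[0,1]^m\big)\ge\lfloor m/k\rfloor^{k/2}\qquad\text{for every }T.\tag{24}$$

*A product of simplices.* Let $\Delta_k=\operatorname{conv}(0,e_1,\dots,e_k)$, and take

$$K=(\Delta_k)^n\times[0,1]^{m-nk}.$$

Denote the coordinate vectors of the $i$-th simplex by $e_{i1},\dots,e_{ik}$. By (23),

$$|Se_{i1}\wedge\dots\wedge Se_{ik}|\le\frac1{k!}\le\Big(\frac ek\Big)^k .$$

Orthogonalize these $k$ vectors successively for the scalar product $\langle Sx,Sy\rangle$, without normalizing them. Each resulting vector $z_{ij}$ differs from $e_{ij}$ by a combination of the preceding ones, and $\prod_j|Sz_{ij}|\le(e/k)^k$. For fixed $i$ and $1\le q\le k$ we note two facts.

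(a) The product of the $q$ smallest numbers $|Sz_{ij}|$ is at most $(e/k)^q$.

(b) Any $q$ of the vectors $z_{ij}$ have $v\ge1/q!$. For the matrix of their scalar products with the corresponding $e_{ij}$ is triangular with unit diagonal, and the origin and these $e_{ij}$ belong to $K$.

Suppose first that $n\le k$. Write $k=q_1+\dots+q_n$ with integers $1\le q_i\le2k/n$, and take from the $i$-th factor the $q_i$ vectors $z_{ij}$ with smallest $|Sz_{ij}|$. Since $K$ is a product, (b) shows that these $k$ vectors together have

$$v\ge\prod_i\frac1{q_i!}\ge\Big(\frac n{2k}\Big)^k .$$

By (a) and Hadamard's inequality, the exterior product of their images under $S$ has length at most $(e/k)^k$. So (23) gives

$$r\ge\Big(\frac n{2e}\Big)^k\ge\Big(\frac m{4ek}\Big)^k .$$

Suppose next that $n>k$, and put $s=\lfloor n/k\rfloor=\lfloor m/k^2\rfloor\ge m/(2k^2)$. By (a) and (b) with $q=1$, the $i$-th factor supplies a vector $z_i$ with $|Sz_i|\le e/k$ and $v(z_i)\ge1$. Form $k$ disjoint groups of $s$ factors each, and let $x_j$ be a sum $\sum\pm z_i$ over the $j$-th group. Averaging over the signs shows that they can be chosen so that $|Sx_j|\le e\sqrt s/k$. The set defining $v(x_1,\dots,x_k)$ is a box whose edges have length at least $s$. Hence

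$$r\ge\Big(\frac{k\sqrt s}e\Big)^k\ge\Big(\frac{\sqrt m}{e\sqrt2}\Big)^k .$$

These estimates and Theorem III together give (1) and (2):

**Theorem IV.**

*For all integers $m$ and $k$ with $1\le k\le m/2$,*

$$\Big(\frac1{4e}\min\Big(\sqrt m,\frac mk\Big)\Big)^k\le\rho(m,k)\le\Big(C\min\Big(\sqrt m,\frac mk\Big)\Big)^k,$$

$$\Big\lfloor\frac mk\Big\rfloor^{k/2}\le\rho(m,m-k)\le\Big(\frac{Cm}k\Big)^{k/2}.$$

The transformation must in general depend on the dimension of the shadows. Let $m=2n$ and $K=\Delta_n\times[0,1]^n$. Normalize $TK$ to have breadth 1, and write $r_1=r_1(TK)$. Then $|Sx|\le v(x)\le r_1|Sx|$ for all $x\ne0$. The orthogonalized vectors of the simplex satisfy $|Sz_j|\ge1/r_1$, so by (22) one $n$-dimensional shadow has volume at most $r_1^n/n!$. The coordinate vectors of the cube satisfy $|Se_j|\le1$, so another has volume at least 1. Therefore

$$r_1(TK)\cdot r_n(TK)^{1/n}\ge\frac m{2e}\qquad\text{for every }T,$$

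whereas by Theorem IV the two factors can separately be made $O(\sqrt m)$ and $O(1)$.

This example does not decide whether the image in Theorem III can be chosen independently of $l$. That question is left open here, and so is the question whether the cube gives the exact value of $\rho(m,m-l)$ for $1<l\le m/2$, as it does for $l=1$.

---

10) The two inequalities of C. A. Rogers and G. C. Shephard used here are in "The difference body of a convex body," Arch. Math. 8 (1957), and "Convex bodies associated with a given convex body," J. London Math. Soc. 33 (1958).
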